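# On the Existence of Almost Global Safe Sliding Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sliding mode controller is safe when neither its sliding motion nor its reaching phase meets a prescribed unsafe set. Known designs start from a safety certificate or a safe nominal controller. We show that open-loop safe controllability is enough. Consider a smooth control-affine system with $n$ states and $m\le n-2$ independent, unconstrained inputs, which has a stabilizable linearization and satisfies two generic rank conditions. For any closed unsafe set not containing the origin, we construct a smooth control Lyapunov function $W$ on an open set that contains almost every state that can be steered safely to the origin. The variable $\sigma=\nabla W\,g$ has relative degree one on all of this set, and its zero set is a stable sliding manifold diffeomorphic to $\mathbb R^{n-m}$. One unit control, independent of the initial condition, reaches the manifold safely within a prescribed time, under bounded matched disturbances and input gain uncertainty of norm below one. If $g$ has full column rank on the safe set, at most two stable filter states remove the restriction on $m$.

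**Index Terms.** Safe sliding mode control; Control Lyapunov functions; Converse theorems; Almost global stabilization.

## I. Introduction

Safety critical control asks for feedback laws that keep the state out of an unsafe set. Sliding Mode Control (SMC) is a natural way to do so under uncertainty, because matched perturbations have no effect on the sliding motion [1]. The usual methods for designing a sliding manifold, however, rely on linearity or on a regular form, and they ignore obstacles.

Gomez, Cruz-Ancona and Fridman [2] introduced the notion of Safe Sliding Manifold (SSM). They proposed the sliding variable $\sigma=\nabla W\,g$, where $W$ is a Lyapunov-barrier function of the type in [3]. Their design assumes that $W$ is available, that $\{\sigma=0\}$ is connected, that $\sigma$ has relative degree one everywhere, and that a safe transient has been planned for the given initial condition. These requirements are restrictive. In their first example the zero set of $\nabla W\,g$ is disconnected and meets the obstacle, and bounded obstacles are known to obstruct global certificates of this type [4].

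Two questions are left open in [2]: *how an SSM can be constructed*, and *how it can be reached safely in finite time*. We answer both for a broad class of nonlinear systems. Let $\mathcal R$ be the set of states that some open-loop input steers safely to the origin. No controller can succeed outside $\mathcal R$. Our main result is the following.

> Under the assumptions below, there are an open set $U\subset\mathcal R$, with $\mathcal R\setminus U$ of measure zero, and a smooth proper Control Lyapunov Function (CLF) $W$ on $U$, such that $\sigma=\nabla W\,g$ has relative degree one throughout $U$ and $\{\sigma=0\}$ is a connected, stable SSM. A unit control takes every state of $U$ safely to this manifold within a prescribed time.

We assume smooth dynamics, $m\le n-2$ independent and unconstrained inputs, a stabilizable linearization, and the Lie rank condition at the origin. We also assume that the drift and the input fields are linearly independent outside a set of zero $(n-1)$-dimensional measure. The last two conditions are generic. The unsafe set is any closed set not containing the origin, and the input fields need not be involutive. No nominal controller, barrier function or planned transient is required. Examples show that the null set, the restriction on $m$ and the Lie rank condition cannot simply be dropped.

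The proof builds a CLF that is strictly convex along the input directions. We start from a small ellipsoid and attach narrow tubes around safe trajectories, at the places where the ellipsoid meets the local sliding manifold. A Gramian feedback shrinks the tubes enough for any finite number of them to fit there. Each round captures a fixed fraction of the remaining measure and leaves the remaining states able to reach the next round.

Other safe SMC designs track the gradient of a potential field [5], lift a safe velocity field to a double integrator [6], or add a barrier-based loop to a regular-form design [7]. Each starts from a given potential or barrier function. Integral SMC [8] needs a nominal controller and an initialization that depends on the initial state. The converse theorems in [9], [10] produce smooth certificates from safe controllers or compatible pairs, and [11] obtains a possibly nonsmooth certificate on $\mathcal R$ under a compatibility assumption. Closest to our result are the almost global feedback laws of Koditschek and Rimon [12] for navigation and of Rifford [13] for driftless systems. The results in [9]–[13] do not address the relative degree of $\nabla W\,g$ or the connectedness of its zero set. To our knowledge, our theorem is new even when there is no unsafe set.

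Several ingredients have precedents. Covering a controllable set by tubes is the idea behind patchy feedback [14] and LQR-trees [15]. Gramian feedback goes back to [16], and the unit control to [17]. Lemma 1 is a simple case of the genericity results in [18], [19]. Our gluing step was suggested by the attachment of handles to pseudoconvex domains [20].

Section II states the assumptions. Section III constructs the manifold and the controller. Section IV gives examples, and Section V discusses limitations.

**Notation.** Smooth means $C^\infty$. The closure and boundary of a set $Y$ are $[Y]$ and $\partial Y$, and $\mathbb B_r\subset\mathbb R^{n-1}$ is the open ball of radius $r$ about zero. Gradients are row vectors. A vector field $X$ acts on functions by $XW=\nabla W\,X$ and has flow $\exp(\tau X)$. The columns of $g$ are $g_1,\dots,g_m$. For constant $v\in\mathbb R^m$, $D_v$ is differentiation along $g(x)v$. A set is *null* if its Lebesgue measure is zero, and *thin* if its $(n-1)$-dimensional Hausdorff measure is zero.

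## II. Preliminaries

Consider the system
$$\dot x=f(x)+g(x)\big((I+\Delta(t,x))u+d(t,x)\big),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f$ and $g$ smooth, and $f(0)=0$. The terms $\Delta$ and $d$ are measurable in $t$ and continuous in $x$. They satisfy $\|\Delta\|\le\varepsilon<1$ and $\|d\|\le\bar d(t)$, where $\varepsilon$ and the locally bounded measurable function $\bar d$ are known. Solutions are understood in the sense of Filippov. The nominal system is
$$\dot x=f(x)+g(x)u.\tag{2}$$
The unsafe set $\mathcal D$ is closed and $0\notin\mathcal D$. We denote by $\mathcal R$ the set of initial states for which some locally bounded measurable input gives a solution of (2) that avoids $\mathcal D$ and tends to the origin.

**Definition 1** (cf. [2]). Let $U$ be an open neighborhood of the origin disjoint from $\mathcal D$. Let $\sigma:U\to\mathbb R^{1\times m}$ be smooth, with $\sigma(0)=0$ and $g_0:=\frac{\partial\sigma^T}{\partial x}g$ nonsingular on $U$. The set $\mathcal S=\{x\in U:\sigma(x)=0\}$ is a *stable SSM of relative degree one* if the origin is globally asymptotically stable on $\mathcal S$ for the sliding dynamics
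$$\dot x=\Big(I-g\,g_0^{-1}\frac{\partial\sigma^T}{\partial x}\Big)f.\tag{3}$$

The complement of $U$ plays the role of the enlarged unsafe set in [2]. Put $A=\frac{\partial f}{\partial x}(0)$ and $B=g(0)$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $\operatorname{rank}B=m\le n-2$, and the Lie algebra generated by $f,g_1,\dots,g_m$ has rank $n$ at the origin.

**Assumption 2.** The set $\mathcal E=\{x\notin\mathcal D:\operatorname{rank}\,(f(x)\ \ g(x))\le m\}$ is thin.

The $n\times(m+1)$ matrices of rank at most $m$ have codimension $n-m\ge2$, so Assumption 2 is generic.

**Definition 2.** Let $\Lambda:\mathbb R^n\to(0,\infty)$ be continuous. A smooth function $W$ is *$\Lambda$-regular* on a set if, at each point $x$ of that set,

1. $D_v^2W>\Lambda\|\nabla W\|$ for all unit vectors $v$;
2. $\nabla W(f+gu)<0$ for some $u$, unless $x=0$.

A vector field is *admissible* if it equals $\varphi f+gu$ with smooth $\varphi>0$ and smooth $u$. A *path* is a finite concatenation of forward orbit segments of admissible fields and of fields $gv$ with $v$ constant. The flow of $gv$ is approximated by (2) with a large input acting for a short time. Continuous dependence on the input and the initial state therefore gives:

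**P.1.** If a path in an open set $\mathcal O$ leads from $x$ to an open set $Y$, then one piecewise constant input with values in $\mathbb Q^m$ steers all points near $x$ to $Y$ within $\mathcal O$.

**P.2.** For almost all of those points, the trajectory misses any given thin set $Z$.

For P.2, note that the exceptional points lie in a locally Lipschitz image of a subset of $Z\times\mathbb R$, whose $n$-dimensional Hausdorff measure is zero.

By stabilizability, $\mathcal R$ is an open neighborhood of the origin. By P.1, a path that avoids $\mathcal D$ and ends in $\mathcal R$ lies in $\mathcal R$. All constructions below take place in $\mathcal R$. We also use Krener's theorem [21]: if the Lie rank is $n$ at $x$, then the set reachable from $x$ within any given neighborhood has nonempty interior.

## III. Almost Global Safe Sliding Mode Control

Until Corollary 1, Assumptions 1 and 2 are in force. We first fix one orbit along which all tubes will approach the origin. We then construct the tubes, assemble the manifold, and design the controller.

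### A. A terminal orbit

**Lemma 1.** *Let $X_0$ be admissible and nonvanishing on an open set $Y$ where the Lie rank is $n$. There is a smooth $u$, compactly supported in $Y$ and uniformly as small as desired, such that $X=X_0+gu$ and the fields $\operatorname{ad}_X^jg_i$, $j\ge0$, span $\mathbb R^n$ at some point of $Y$.*

*Proof.* Let $\mathcal H_X(x)$ be this span. Maximize its dimension over $x\in Y$ and over all such $u$ with $\max\|u\|$ strictly below the given bound. Call the maximum $k$. In a small flow box $(\theta,q)$, $|\theta|\le3\ell$, of the maximizing field $X=\partial_\theta$, the distribution $\mathcal H_X$ has rank $k$ and is invariant under the flow. It therefore has a frame consisting of $\partial_\theta$ and fields $V(q)$ tangent to the slices.

Let $X_\epsilon=X+\epsilon\chi(\theta)g_i$, where $\chi$ is supported in $(-\ell,\ell)$ and the perturbation is cut off near the lateral boundary of the box. For small $\epsilon$, semicontinuity and maximality show that $\mathcal H_{X_\epsilon}$ has rank $k$ on the box. It is invariant under the flow of $X_\epsilon$ and equals $\mathcal H_X$ for $|\theta|>\ell$. Hence $\exp(-4\ell X)\circ\exp(4\ell X_\epsilon)$ preserves $\mathcal H_X$ near $\theta=-2\ell$, away from the cutoff.

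The derivative of this map at $\epsilon=0$ is the field $\int\chi(\theta)g_i(\theta,q)\,d\theta$. Thus $\int\chi\,[g_i,V]\,d\theta\in\mathcal H_X$, and $[g_i,V]\in\mathcal H_X$ because $\chi$ is arbitrary. On an open set, $\mathcal H_X$ then contains $X,g_1,\dots,g_m$ and is invariant under brackets with them. Their Lie algebra has the same rank as that of $f,g_1,\dots,g_m$, so $k=n$. $\square$

Suppose this spanning condition holds along an orbit segment of $X$. In flow-box coordinates, put $G=\frac{\partial q}{\partial x}g$. The columns of finitely many derivatives $\partial_\theta^jG$ span $\mathbb R^{n-1}$. For small $u$, the solutions of
$$\frac{dq}{d\theta}=G(\theta,q)u\tag{4}$$
are orbits of the admissible field $(1-\nabla\theta\,gu)X+gu$. The linearization of (4) along the segment is controllable on every subinterval, so the implicit function theorem gives:

**P.3.** If $x_1$ precedes $x_2$ on the segment, then every point close enough to $x_1$ is joined to every point close enough to $x_2$ by a solution of (4). The solution is as close to the segment as desired, and $u(\theta)$ is smooth, as small as desired, and zero near both ends.

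Fix $\Lambda$. Choose $F$ and $P>0$ with $(A+BF)^TP+P(A+BF)<0$. A constant change of input coordinates only costs a constant factor in $\Lambda$, so in constructing $W$ we may assume $B^TPB=I$. Let
$$W_0(x)=x^TPx,\qquad\eta(x)=g(x)^TPx,\qquad\text{so that }D_vW_0=2v^T\eta.$$
Choose $N=\{W_0<c_0\}\subset\mathcal R$ so small that on $N$ the Lie rank is $n$, $\nabla W_0(f+gFx)<0$ for $x\ne0$, and
$$\|D_v\eta-v\|<\tfrac1{10},\qquad D_v^2W_0>1+\Lambda\|\nabla W_0\|\qquad(\|v\|=1).\tag{5}$$
In $N$, both $W_0$ and $|\eta_1|$ increase along $\pm g_1$ when the sign is that of $\eta_1$. Either sign will do if $\eta_1=0$.

**Lemma 2.** *There are numbers $T>3$, $c\in(0,c_0)$ and $r_0,\tau_0>0$, and an admissible field $X_1=\partial_\theta$ with a flow box $(\theta,q)\in[-3,T+1]\times[\mathbb B_{r_0}]$ in $N\setminus\mathcal E$, with the following properties. Write $p(\theta)=(\theta,0)$, $K_0=\{W_0\le c\}$ and $\mathcal C_r=[0,T+1]\times[\mathbb B_r]$.*

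*(a) $X_1W_0<0$ in the box, and $W_0(p(T))=c$. For $\theta\ge T-1$ we have $q=(z,\eta)$, with $z\in\mathbb R^{n-m-1}$. Near $\mathcal C_{r_0}\cap\partial K_0$ we have $|\theta-T|<\frac12$ and $\|D_vq-(0,v)\|<\frac1{10}$ for unit $v$.*

*(b) For some $l$, the columns of $\partial_\theta^jG$, $0\le j\le l$, span $\mathbb R^{n-1}$ wherever $\theta\le2$.*

*(c) The arc $\Gamma_0=\{\exp(\tau g_1)p(T):|\tau|\le\tau_0\}$ lies in $N$ and meets $\mathcal C_{r_0}$ only where $\theta>T-1$. Its endpoints are joined to $p(-2)$ by paths $\Gamma_\pm$ that miss $K_0\cup\mathcal C_{r_0}$.*

*(d) Every point of $\mathcal R\setminus K_0$ is joined to $p(-1)$ by a path in $\mathcal R\setminus K_0$.*

*Proof.* By (5), $M=\{x\in N:\eta=0\}$ is a manifold transverse to the columns of $g$, and there is a field $X_0=f+gu_0$ with $X_0\eta=0$ on $N$. On $M\setminus\{0\}$ we have $X_0W_0=\nabla W_0f<0$. Thus $M\setminus\{0\}$ misses $\mathcal E$, and its orbits tend to the origin.

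By Krener's theorem, the set reachable from the origin by paths has interior points arbitrarily near the origin. Each such point equals $\exp(gv)s$ with $s\in M$ and $v$ small. Applying $\exp(-gv)$ shows that this interior meets $M$, so it contains some $s\in M\setminus\{0\}$.

Fix a bump function $\chi\ge0$ at a later point of the orbit of $s$, and add $\chi gv$ to $X_0$. By (5), the value of $\eta$ after the bump has invertible derivative with respect to $v$ at $v=0$. Now apply Lemma 1 in a very small neighborhood of $s$. The orbit through the resulting point is close to that of $s$, so a small $v$ makes it land on $M$.

Let $X_1$ be the resulting field multiplied by a small positive constant, and let $p(\theta)$, $\theta\ge-3$, be this orbit. It starts at a point reachable from the origin and satisfies the spanning condition for $\theta\le2$. It misses $\mathcal E$, satisfies $X_1W_0<0$, lies in $M$ beyond some $\theta_1$, and tends to the origin.

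The set $O=p([0,\infty))\cup\{0\}$ is compact, and it is thin because $n\ge3$. Choose $\tau_0$ so that the arc $\exp(\tau g_1)0$, $|\tau|\le\tau_0$, lies in $N$ and misses $p([-3,\theta_1])$. Its endpoints $e_\pm$ are not in $O$. By Krener's theorem, an open set is reachable from $e_\pm$ without meeting $O$. From there one can get arbitrarily near the origin, and then arbitrarily near $p(-3)$. By P.1 and P.2, this can be done from some point of that open set without meeting $O$. By continuity and P.3, all points near $e_\pm$ are therefore joined to $p(-2)$ by paths that miss a fixed neighborhood of $O$.

Take $T$ large and $c=W_0(p(T))$. Then $K_0$ lies in that neighborhood, and $\exp(\pm\tau_0g_1)$ maps a neighborhood of $K_0$ close to $e_\pm$. Near $p([T-1,T+1])$ the components of $\eta$ are first integrals of $X_1$. Complete them with first integrals $z$ such that $D_vz(p(T))=0$ for all $v$. This is possible because $X_1,g_1,\dots,g_m$ are independent there. Extend these coordinates along the flow. Since $\eta_1\neq0$ on $\Gamma_0\setminus\{p(T)\}$, a small $r_0$ gives (a)–(c).

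For (d), follow a trajectory towards the origin until just before it meets $K_0$. Then follow $\pm g_1$, with the sign of $\eta_1$, for time $\tau_0$. This avoids $K_0$ and ends near $e_\pm$. Continue to $p(-2)$, and along $p$ to $p(-1)$. $\square$

The compact thin set
$$\Gamma=p([-2,T+1])\cup\Gamma_0\cup\Gamma_+\cup\Gamma_-$$
will be kept free of tubes. We also fix a probability measure $\mu$ on $\mathbb R^n$ with continuous positive density.

### B. Tubes around safe trajectories

Let $\Sigma=\{0\}\times\mathbb B_{r'}$ with $r'<r_0$, and let $\mathcal O\subset\mathcal R$ be an open set that coincides with $\{\theta<0\}$ near $[\Sigma]$. A *basin* is a relatively open set $\mathcal V\subset\mathcal O\cup\Sigma$ with an admissible field $X$, such that $X=X_1$ near $\mathcal V\cap\Sigma$ and every orbit reaches $\Sigma$ in finite time without leaving $\mathcal V$.

On a basin, let $-\theta$ be the time needed to reach $\Sigma$, and let $q$ be the point of arrival. These coordinates extend those of Lemma 2. They identify $\mathcal V$ with an open subset of $(-\infty,0]\times\mathbb B_{r'}$, and $X$ with $\partial_\theta$. A short collar $Y_0=(-\epsilon_0,0)\times\mathbb B_{r'}$, together with $\Sigma$, is a basin.

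**Lemma 3.** *Let $\mathcal A$ be the set of points joined to $Y_0$ by a path in $\mathcal O$. There are basins $\mathcal V$ with $\mu(\mathcal A\setminus\mathcal V)$ arbitrarily small.*

*Proof.* For an open set $Y\subset\mathcal O$ and $u\in\mathbb Q^m$, let $Y'$ be the open set of points whose orbit under $X_u=f+gu$ reaches $Y$ within $\mathcal O$. By P.1, $\mathcal A$ is the increasing union of the sets obtained from $Y_0$ by repeating this operation, with each $u$ used infinitely often. It suffices to show that the approximation property passes from $Y$ to $Y'$.

Fix $\epsilon>0$. Finitely many sets $\exp(-\tau X_u)Y$, $\tau\ge0$, with the flow taken in $\mathcal O$, cover $Y'$ up to measure $\epsilon$. By absolute continuity and the hypothesis on $Y$, there are a basin $(\mathcal V,X)$ and a compact set $Y_1\subset\mathcal V\setminus\Sigma$ that is reached by the $X_u$-orbit of every point of $Y'$ outside a set of measure $2\epsilon$.

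A partition of unity in $q$ gives a smooth, compactly supported $h(q)\ge0$ such that
$$\mathcal K=\{q\in\operatorname{supp}h,\ -h(q)\le\theta\le0\}\subset\mathcal V,\qquad\phi:=\theta+h(q)>0\ \text{ on }Y_1.$$
The boundary of the compact set $\mathcal K$ in $\mathcal O$ is the hypersurface $H=\{\phi=0,\ \theta<0\}$. Apply Sard's theorem to $(\tau,x)\mapsto\exp(-\tau X_u)x$, $x\in H$. It shows that almost every point outside $\mathcal K$ whose orbit reaches $Y_1$ first meets $\mathcal K$ in $H^+=\{x\in H:X_u\phi>0\}$. Choose an open set $H'$, with compact closure in $H^+$, that receives all of these points up to measure $\epsilon$.

Let $\chi$ be a cutoff function equal to one near $[H']$ and compactly supported in $\{X_u\phi>0,\ \theta<0\}$. Use the field $(1-\chi)X+\chi X_u$ on $\{\phi>0\}$. Use $X_u$ on the set of points that first meet $\mathcal K$ in $H'$, including $H'$ itself. The union of these two sets is open, and the field is smooth and admissible on it. In $\mathcal K$ the function $\phi$ increases at a rate bounded away from zero, so every orbit reaches $\Sigma$. This basin covers $Y'$ up to measure $3\epsilon$. $\square$

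The next lemma shrinks a tube by an arbitrary factor on a fixed interval. It is essential that its constants do not depend on that factor.

Fix a smooth function $\omega$ with $0\le\omega(\theta)\le e^{-1/(1-\theta)}$ on $[0,1)$. Let it equal this upper bound on $[\frac12,1)$ and vanish outside $(\frac14,1)$. For $\bar q\in\mathbb B_{r_0/2}$ and $\delta\in(0,1]$, put $\bar G(\theta)=G(\theta,\bar q)$ and
$$Q(\theta)=\delta^2I+\int_\theta^\infty\omega\,\bar G\bar G^T ds,\qquad y=q-\bar q,\qquad w=y^TQ(\theta)^{-1}y.\tag{6}$$

**Lemma 4.** *There are $a,b,C,\rho_0>0$, independent of $\bar q$ and $\delta$, such that $Q(0)\ge a^2I$, $Q(\theta)\le b^2I$, and the following hold when $\rho\le\rho_0$, $0\le\theta\le1$ and $w\le9\rho^2$.*

1. *$D_v^2w\ge1/C$ and $\|\nabla w\|\le C\rho\,D_v^2w$ for unit $v$.*
2. *The feedback $u=-\frac12\omega\bar G^TQ^{-1}y$ satisfies $\|u\|\le C\rho$, and $|dw/d\theta|\le C\rho\,w$ along (4).*

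*Proof.* Here $C$ denotes constants independent of $\bar q,\delta,\rho$. By Lemma 2(b), Taylor's formula and the equivalence of norms on polynomials of degree at most $l$,
$$\int_\theta^{\theta+\ell}\bar G\bar G^Tds\ge\ell^{2l+1}I/C\qquad(0\le\theta\le1,\ 0<\ell\le1).$$
For $\frac12\le\theta<1$, we have $\omega\ge e^{-2}e^{-1/(1-\theta)}$ on $[\theta,\theta+(1-\theta)^2]$. For $\theta\le\frac12$, we have $Q(\theta)\ge Q(\frac12)$. Put $\lambda=e^{-1/(1-\theta)}+\delta^2\le2$. The exponential decays faster than every power of $1-\theta$, so
$$\lambda^{7/6}I/C\le Q\le C\lambda I,\qquad\|Q'\|\le C\lambda,\qquad\|Q''\|\le C\lambda^{5/6}.$$
This gives $a$ and $b$. For $\Pi=Q^{-1}$ it also gives
$$\|\Pi\|+\|\Pi'\|+\|\Pi''\|\le C\lambda^{-3/2},\qquad\|y\|\le C\lambda^{1/2}w^{1/2},\qquad\|\Pi y\|\le C\lambda^{-7/12}w^{1/2}.$$

Outside $\mathcal E$ the vector $gv$ is not parallel to $\partial_\theta$, so $\|D_vq\|\ge1/C$. The term $2(D_vq)^T\Pi D_vq$ of $D_v^2w$ is therefore at least $1/(C\lambda)$. Every other term of $D_v^2w$, and every term of $\nabla w$, contains a factor $y$ and is at most $C\rho/\lambda$ in size. This proves the first claim.

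Next, $\|u\|\le C\lambda^{5/12}w^{1/2}$. Since $\Pi'=\omega\Pi\bar G\bar G^T\Pi$, we have $y^T\Pi'y=-2y^T\Pi\bar Gu$. Hence
$$\Big|\frac{dw}{d\theta}\Big|=\big|2y^T\Pi(G-\bar G)u\big|\le C\|\Pi y\|\,\|y\|\,\|u\|\le C\lambda^{1/3}w^{3/2}.\qquad\square$$

### C. A safe sliding manifold

A *configuration* is a triple $(K,L,W)$ with the following properties.

1. $L\subset\mathcal R\setminus\Gamma$ is compact, and $K=K_0\cup L$.
2. $W:K\to[0,c]$ is continuous and equals $W_0$ on $K\setminus L$. The set $\{W=c\}$ is null. The set $\{W<c\}$ is open in $\mathbb R^n$, and $W$ is smooth and $\Lambda$-regular on it.
3. Every point of $\mathcal R\setminus K$ is joined to $p(-1)$ by a path in $\mathcal R\setminus K$.

By Lemma 2(d), $(K_0,\emptyset,W_0)$ is a configuration.

**Lemma 5.** *There is $\nu>0$ such that, for every configuration $(K,L,W)$ and every $\epsilon>0$, there is a configuration $(K',L',W')$ with $K\subset K'$ and*
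$$\mu(\mathcal R\setminus K')\le(1-\nu)\,\mu(\mathcal R\setminus K).$$
*Moreover, $W'\le W$ on $K$, the set $\{W'<c-\epsilon\}$ lies in $K$, and $W'=W$ on that set.*

*Proof.* Fix a smooth $\beta:[0,T+1]\to[\frac12,1]$ with $\beta'>0$, and put $\kappa=\frac1{10}\min\{1,\min\beta'\}$.

*Step 1: Cylinders.* For small $r$, the box $[-1,T+1]\times[\mathbb B_r]$ misses $L$. Let $\mathcal O_r=\mathcal R\setminus(K\cup\mathcal C_r)$. Apply property 3, P.1, P.2 with $Z=p([0,T+1])$, and P.3. They show that almost every point of $\mathcal R\setminus K$ has a neighborhood whose points are joined to $p(-\frac12)$ in $\mathcal O_r$, once $r$ is small enough. Fix $r$ for which such points have measure greater than $\frac12\mu(\mathcal R\setminus K)$.

By P.3, choose $r'<r/2$ so that any point of $\{1\}\times\mathbb B_{r'}$ is joined to any point of $\{2\}\times\mathbb B_{r'}$ by a solution of (4) with $\|q\|<r$ and $2\operatorname{Lip}(G)\|u\|<\kappa$.

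Lemma 3 gives a basin in $\mathcal O_r\cup\Sigma$ of measure greater than $\frac12\mu(\mathcal R\setminus K)$. Remove the points whose orbits, up to and including $\Sigma$, meet the thin set $\Gamma\cup\mathcal E$. They form a relatively closed null set, and the remainder is a basin. It contains finitely many cylinders $[-\ell_k-\vartheta,0]\times I_k$, with $\ell_k,\vartheta>0$ and pairwise disjoint closed cubes $I_k$, such that
$$\sum_k\mu([-\ell_k,0]\times I_k)>\tfrac12\mu(\mathcal R\setminus K).\tag{7}$$
Note that $0\notin I_k$, since $p(0)\in\Gamma$. Extend $\beta$ smoothly over the $k$th cylinder with $\beta'>0$, $|\beta|\le1$, $\beta(-\ell_k)=\frac14$ and $\beta(-\ell_k-\vartheta/2)<0$.

*Step 2: Tubes.* We now choose small parameters in this order: $\rho$, then points $z_i$, then $\delta$.

Let $q_i$ be the points of the lattice $7b\rho\,\mathbb Z^{n-1}$ whose closed balls of radius $3b\rho$ lie in some $I_k$. Choose distinct small nonzero $z_i\in\mathbb R^{n-m-1}$, which is possible because $m\le n-2$. Join $(1,q_i)$ to $(2,(z_i,0))$ by a solution $\gamma_i$ of (4), with an input $u_i$ as in Step 1.

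These curves can be made disjoint from each other and from the axis $q=0$, one at a time. Indeed, a curve misses the others near its ends. By P.3, perturbing its input just after $\theta=1$ moves its position over an open set. The other curves form a thin set, so almost every such position gives a solution that misses them. A perturbation just before $\theta=2$ restores the endpoint.

Extend $\gamma_i$ by constants outside $[1,2]$. Let $Q_i$ be given by (6) with $\bar q=q_i$, and define
$$w_i=(q-\gamma_i)^TQ_i^{-1}(q-\gamma_i),\qquad\mathcal T_i=\{-\ell_k-\vartheta\le\theta\le T+1,\ w_i\le9\rho^2\}.$$
For $\theta\le1$ the tube $\mathcal T_i$ lies within $3b\rho$ of $q_i$. For $\theta\ge1$ it is round, with radius $3\rho\delta$. For small $\delta$, the tubes are therefore pairwise disjoint and miss $L\cup\Gamma\cup\mathcal E$. Here we use Lemma 2(c) and the fact that $\eta\ne0$ on $\Gamma_0\setminus\{p(T)\}$.

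Define an admissible field $X^i$ on $\mathcal T_i$ as follows. It is $\partial_\theta$ for $\theta\notin[0,2]$. It is given by (4) with the feedback of Lemma 4 on $[0,1]$, and with $u_i$ on $[1,2]$. This field is smooth, and for small $\rho$,
$$X^i\theta=1,\qquad|X^iw_i|\le\kappa w_i,\qquad X^iw_i=0\ \text{ for }\theta\notin[0,2].\tag{8}$$
Hence the function
$$V_i=c+\delta^2\big(w_i-\rho^2\beta(\theta)\big)$$
satisfies $X^iV_i<0$ on $\mathcal T_i$.

We check convexity on the three parts of the tube.

- For $\theta\le0$, $D_v^2w_i=2(D_vq)^TQ_i(0)^{-1}D_vq+O(\rho)$ and $\nabla w_i=O(\rho)$, uniformly in $\delta$.
- For $0\le\theta\le1$, Lemma 4 applies.
- For $\theta\ge1$, $\delta^2D_v^2w_i=2\|D_v(q-\gamma_i)\|^2+O(\delta)$ and $\delta^2\nabla w_i=O(\delta)$.

The leading terms are bounded away from zero, since $gv$ is never parallel to an admissible field outside $\mathcal E$. The term $\rho^2\beta$ contributes $O(\rho^2)$. Thus $V_i$ is $\Lambda$-regular on $\mathcal T_i$, and $D_v^2w_i\ge c_1>0$ with $c_1$ independent of $\rho$ and $\delta$.

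*Step 3: Gluing.* Put $h=\delta^2\rho^2$. Take a smooth $\psi$ with $\psi(s)=s$ for $s\le-1$, $\psi(s)=0$ for $s\ge1$, and $-1\le\psi''\le0$. On $\mathcal T_i$ define
$$W^i=V_i+h\,\psi\big((W_0-V_i)/h\big).$$
Then $W^i\le\min\{W_0,V_i\}$, with equality where $|W_0-V_i|\ge h$. For small $\delta$, $W^i=V_i$ on the cylinders. Since $c-h\le V_i\le c+10h$, the points where $W^i=W_0$ lie in $N$. So regularity needs checking only where $|W_0-V_i|\le h$.

That region is close to $\mathcal C_{r_0}\cap\partial K_0$. There $V_i=c+\|y\|^2-h\beta$, with $y=(z-z_i,\eta)$ and $\|y\|\le3\sqrt h$. By Lemma 2(a) and $D_vW_0=2v^T\eta$, small $\delta$ gives
$$|D_v(W_0-V_i)|\le0.7\sqrt h,\qquad D_v^2V_i>1+\Lambda\|\nabla V_i\|.$$
The gradient $\nabla W^i=\psi'\nabla W_0+(1-\psi')\nabla V_i$ is a convex combination, so $X_1W^i<0$. Together with (5),
$$D_v^2W^i=\psi'D_v^2W_0+(1-\psi')D_v^2V_i+\frac{\psi''}{h}\big(D_v(W_0-V_i)\big)^2>\Lambda\|\nabla W^i\|+1-0.49.$$
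Hence $W^i$ is $\Lambda$-regular on $\mathcal T_i$.

If $W_0\ge V_i-h$, then $W^i\ge V_i-h$. Consequently,
$$W^i\le c\ \text{ and }\ W_0\ge V_i-h\quad\Longrightarrow\quad w_i\le2\rho^2\ \text{ and }\ W^i\ge c-2h.\tag{9}$$
Set
$$L'=L\cup\bigcup_i\{x\in\mathcal T_i:W^i\le c,\ w_i\le2\rho^2\},\qquad K'=K_0\cup L'.$$
By (9), $K'\cap\mathcal T_i=\{W^i\le c\}$. Let $W'=W^i$ on this set, and $W'=W$ elsewhere on $K'$.

Near each point of $K'\cap\partial\mathcal T_i$ we have $W^i=W_0$. On the lateral boundary this follows from (9). At $\theta=T+1$ it holds because $W_0<c-2h$ there. The other end misses $K'$ because $\beta<0$ there. Also, $\{W^i=c\}$ is null, since $\nabla W^i\ne0$. This proves properties 1 and 2. The last sentence of the lemma follows from (9) when $2h<\epsilon$.

*Step 4: Property 3.* Let $x\in\mathcal R\setminus K'$, and follow a path in $\mathcal R\setminus K$ from $x$ towards $p(-1)$. If it meets $K'$, stop just before it first does. We are then inside some $\mathcal T_i$, with $W^i>c$, $w_i<4\rho^2$ and $\theta>-\ell_k-\vartheta/2$.

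Follow $\pm g_1$ in a direction in which the derivative of $W^i$ is nonnegative. By convexity, $W^i$ stays above $c$, so we meet neither $K'$ nor the end $\theta=T+1$. Since $D_v^2w_i\ge c_1$, the value $w_i=4\rho^2$ is reached in time $O(\rho)$. For small $\rho$, this happens before the other end can be reached.

Next follow $X^i$ until just before it meets $K_0$. By (8), $w_i$ stays in $[3\rho^2,5\rho^2]$, so $K'$ is avoided. We arrive close to $p(T)$ when the $z_i$ and $\delta$ are small.

Now follow $\pm g_1$, with the sign of $\eta_1$, for time $\tau_0$. This avoids $K_0$. Let $y=(z-z_i,\eta)$, and let $e$ be the unit vector of the coordinate $\eta_1$. For $\tau\le4\rho\delta$, Lemma 2(a) shows that $y(\tau)$ is within $\tau/10$ of $y(0)\pm\tau e$. The latter vector has norm at least $\max\{\|y(0)\|,\tau\}$. Hence $\|y(\tau)\|\ge0.9\|y(0)\|$ and $w_i>2\rho^2$. For small $\delta$, no other tube is reached in this time. Afterwards $|\eta_1|>3\rho\delta$ by (5), so we miss the part $\theta\ge T-1$ of every tube.

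The rest of $L'$ lies in the union $L^*$ of $L$, the cylinders, and $\mathcal C_r\cap\{\theta\le T-1\}$. This compact set does not depend on the $z_i$ or on $\delta$, and it misses $\Gamma_0\cup\Gamma_\pm\cup p([-2,-1])$. Our last segment is close to $\Gamma_0$, so it misses $L^*$. Continue close to $\Gamma_\pm$, and then use P.3 to reach $p(-1)$. This final part misses $K_0\cup\mathcal C_{r_0}\cup L^*$, which contains $K'$. The smallness required of the $z_i$ and $\delta$ does not depend on $x$.

*Step 5: Measure.* Since $Q_i(0)\ge a^2I$ and $\beta\ge\frac14$ on $[-\ell_k,0]$, the set $K'\setminus K$ contains each set $[-\ell_k,0]\times\{\|q-q_i\|<a\rho/2\}$. As $\rho\to0$, their total measure tends to the left side of (7) multiplied by
$$2\nu:=\operatorname{vol}(\mathbb B_1)\,\big(a/(14b)\big)^{n-1}.$$
The number $\nu$ depends only on Lemma 4. A small $\rho$ completes the proof. $\square$

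**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\Lambda$ be positive and continuous. There are an open set $U$, with $0\in U\subset\mathcal R$ and $\mathcal R\setminus U$ null, and a smooth, proper, $\Lambda$-regular function $W:U\to[0,\infty)$ that equals $W_0$ near the origin.*

*For $\sigma=\nabla W\,g$, the matrix $g_0$ has positive definite symmetric part on all of $U$, and $\mathcal S=\{\sigma=0\}$ is a stable SSM of relative degree one. The sets $U$ and $\mathcal S$ are diffeomorphic to $\mathbb R^n$ and $\mathbb R^{n-m}$.*

*Proof.* Apply Lemma 5 repeatedly, starting from $(K_0,\emptyset,W_0)$, with $\epsilon_j=2^{-j-1}c$. Let $W_j$ be the resulting functions, and put $U=\bigcup_j\{W_j<c\}$. Then $\mu(\mathcal R\setminus U)\le(1-\nu)^j$ for every $j$, so $\mathcal R\setminus U$ is null.

For each $c'<c$, the compact set $\{W_j\le c'\}$ and the values of $W_j$ on it are eventually independent of $j$. Thus $W_\infty=\lim W_j$ is smooth and $\Lambda$-regular on $U$, and proper as a map to $[0,c)$. Let $W=\chi\circ W_\infty$, where $\chi:[0,c)\to[0,\infty)$ is smooth, convex, unbounded, and the identity near zero. This composition preserves $\Lambda$-regularity.

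Since $v^Tg_0v=D_v^2W>0$ for $v\neq0$, the matrix $g_0$ is nonsingular and $\mathcal S$ is a closed submanifold of $U$ of codimension $m$. Along (3) on $\mathcal S\setminus\{0\}$ we have $\dot W=\nabla Wf<0$. Properness gives global asymptotic stability on $\mathcal S$. On both $U$ and $\mathcal S$, the proper function $W$ has a nondegenerate minimum as its only critical point. The Morse lemma and the gradient flow give the diffeomorphisms. $\square$

### D. Robust stabilization and safety

Put $\alpha=1-\varepsilon$ and consider the unit control
$$u=-k(t,x)\frac{\sigma^T(x)}{\|\sigma(x)\|},\qquad k(t,x)=k_0(x)+\frac{4\bar d(t)}{\alpha}.\tag{10}$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $\varepsilon<1$ be given. The pair $(U,W)$ of Theorem 1 can be chosen so that, for every $t_f>0$, there is a continuous $k_0:U\to(0,\infty)$ with the following property. Every solution of (1), (10) that starts in $U$ exists for all $t\ge0$ and remains in $U$. For $t\ge t_f$ it lies on $\mathcal S$ and obeys (3). The origin is asymptotically stable and attracts all of $U$.*

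*Proof.* Write $g_0=H+J$, with $H$ symmetric and $J$ skew-symmetric. The entries of $J$ are $\pm\frac12\nabla W\,[g_i,g_j]$, while $H>\Lambda\|\nabla W\|I$. The choice
$$\Lambda=1+\frac{12}\alpha\Big(\sum_{i,j}\|[g_i,g_j]\|^2\Big)^{1/2}$$
therefore gives $\|H^{-1}J\|\le\alpha/12$.

Put $y=\sigma^T$ and $\tilde u=(I+\Delta)u+d$. Along any solution, $\|\tilde u\|\le3k$ and $y^T\tilde u\le-\frac34\alpha k\|y\|$ almost everywhere. Hence
$$\dot W\le\nabla Wf-\tfrac34\alpha k_0\|y\|.\tag{11}$$
Let $\zeta=(y^TH^{-1}y)^{1/2}$. From $\dot y=\frac{\partial y}{\partial x}f+g_0\tilde u$ we obtain
$$\zeta\dot\zeta\le\|y\|\big(C(x)+C(x)\|y\|k-\tfrac12\alpha k\big),\tag{12}$$
where $C$ is continuous, positive, and independent of $k$. Since $W$ is proper, there is a continuous nonincreasing function $s:[0,\infty)\to(0,t_f/2]$ such that $C(x)\|y\|\le\alpha/4$ wherever $\zeta\le2s(W)$.

Define $k_1=\max\{\nabla Wf,0\}/\|y\|$ off $\mathcal S$, and $k_1=0$ on $\mathcal S$. This function is continuous, because it vanishes near $\mathcal S\setminus\{0\}$ and is at most $\|Fx\|$ near the origin. Set
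$$k_0=\frac4\alpha\left(k_1+C+\|H^{-1}\|^{1/2}\Big(1+\frac{(1+W)^2}{t_f\,s(W)}\Big)\right).$$
The right side of (11) is now continuous and negative definite. Solutions therefore stay in compact sublevel sets of $W$. This proves existence for all time, safety, and asymptotic stability with attraction of $U$.

While $\zeta>s(W)$, the inequality $\zeta\le\|H^{-1}\|^{1/2}\|y\|$ and (11) give $\dot W\le-3(1+W)^2/t_f$. So $\zeta\le s(W)$ at some time no later than $t_f/3$. Wherever $0<\zeta\le2s(W)$, inequality (12) gives $\dot\zeta\le-1$. Since $s(W)$ does not decrease along solutions, $\zeta$ reaches zero within a further time $t_f/2$ and stays there. Finally, $\dot y=0$ determines $\tilde u$ and yields (3). $\square$

**Corollary 1.** *Suppose that $(A,B)$ is stabilizable, the Lie rank at the origin is $n$, and $\operatorname{rank}g=m$ outside $\mathcal D$. After two stable scalar linear filters are appended, Theorems 1 and 2 hold for the extended system, with $\mathcal R\times\mathbb R^2$ in place of $\mathcal R$. If $\mathcal E$ is null, one filter suffices.*

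*Proof.* Append $\dot\xi=-\lambda\xi+e^Tx$, where $\lambda>0$, $-\lambda$ is not an eigenvalue of $A$, and $e^T(A+\lambda I)^{-1}B\ne0$. The extended pair $(\hat A,\hat B)$ is stabilizable, and the safely controllable set becomes $\mathcal R\times\mathbb R$.

The extended brackets project onto the original ones. Let $\pi$ be the characteristic polynomial of $A$. Then $\pi(\hat A)\hat B$ has zero $x$-component, and its $\xi$-component is $-\pi(-\lambda)\,e^T(A+\lambda I)^{-1}B\ne0$. Its columns are combinations of brackets at the origin, so the Lie rank condition is preserved.

The extended set $\mathcal E$ lies in the graph $\lambda\xi=e^Tx$ over the original one. If the original set is null, then $m\le n-1$ and this graph is thin in $\mathbb R^{n+1}$. Otherwise, repeat the construction. The set $\mathcal E$ then lies in a subspace of codimension two. $\square$

## IV. Examples

**Example 1.** Every controllable linear system with $\operatorname{rank}B=m\le n-2$ satisfies both assumptions, since $\mathcal E$ lies in a subspace of dimension $m$. Theorems 1 and 2 apply to it with any closed unsafe set not containing the origin.

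The assumptions also hold for a fully actuated mechanical system with $m\ge2$ degrees of freedom and an equilibrium at the origin. There $\mathcal E$ consists of the states of zero velocity. Suppose that the obstacles constrain only the position and that the free space is connected. Braking quickly and then following a curve shows that $\mathcal R$ is the whole safe set. One sliding manifold thus serves almost every safe position and velocity, whatever the shape of the obstacles. If the free space is not simply connected, then $U\ne\mathcal R$, because $U$ is diffeomorphic to $\mathbb R^n$. So the null set in Theorem 1 cannot be removed.

**Example 2.** The unicycle with drift treated in [2] is
$$\dot x_1=u_1\cos x_3,\qquad\dot x_2=-x_2+u_1\sin x_3,\qquad\dot x_3=u_2.$$
Its linearization is stabilizable, and $g_1,g_2,[g_1,g_2]$ span $\mathbb R^3$. The set $\mathcal E\subset\{x_2\cos x_3=0\}$ is null. Corollary 1 applies with the single filter $\dot\xi=-2\xi+x_1$. By Chow's theorem and P.1, $\mathcal R$ is the component of the safe set that contains the origin. One control (10) is therefore safe and stabilizing for almost every initial condition in $\mathcal R\times\mathbb R$.

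**Example 3.** Let $x=(z,y)$ with $y$ scalar and $g=\partial_y$, and suppose that $(U,W)$ is as in Theorem 1. On each component of the intersection of $U$ with a line $z=\text{const}$, the function $W$ has a minimum, which lies in $\mathcal S$. If $\mathcal S$ is a graph over $z$, then $U$ meets each such line in at most one interval. It must then miss a subset of $\mathcal R$ of positive measure whenever $\mathcal R$ contains open sets directly above and below an obstacle. In that situation, the manifold of Theorem 1 cannot have the graph form used in regular-form design.

This gives two counterexamples.

*(i)* Take $\dot z=y$, $\dot y=u$ and $\mathcal D=[1,2]^2$, so that $m=n-1$. The states with $1<z<2$ and either $y>2$ or $y<0$ belong to $\mathcal R$. A connected curve transverse to $\partial_y$ is a graph, so the conclusion of Theorem 1 fails. The filter of Corollary 1 is needed.

*(ii)* Take $\dot z=-z$ with $z\in\mathbb R^2$, and $\dot y=u$. Let $\mathcal D$ be the closed unit ball centered at $(2,0,0)$. Only the Lie rank condition is violated, and the states above and below the ball with $|y|>1$ belong to $\mathcal R$. Two sliding solutions with the same initial $z$ keep the same $z$. Both tend to the origin, near which $\mathcal S$ is a graph, so they coincide. Thus $\mathcal S$ is a graph, and the conclusion fails again.

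## V. Conclusions and discussion

Under Assumptions 1 and 2, a time-invariant sliding manifold of relative degree one and a unit control safely stabilize almost every state that any open-loop input can steer safely to the origin. The energy function, the connectedness of the manifold and the relative degree condition, which are assumed in [2], can all be obtained on a set of full measure in $\mathcal R$. The planned transient is no longer needed, because the function that defines the manifold also decreases during the reaching phase.

The result is an existence theorem and does not provide an efficient algorithm. The constructed manifold has infinitely many narrow branches, so we claim no uniform margin against measurement noise or sampling. The gain $k_0$ is bounded on each sublevel set of $W$, but may be unbounded near $\partial U$.

Two questions remain. One is how complicated a sliding variable must be in order to serve a prescribed fraction of $\mathcal R$. The other is what survives under input saturation, where fast motions along the input fields are no longer available.
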